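# Federated Learning via Consensus with Memory: Convergence without the QP Drift Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

The consensus mechanism of FedCOME (Zheng et al., 2023) makes each server update non-conflicting with the updates of all participating clients. Its convergence theorem assumes that this correction has size at most $\sigma_{QP}$, and its bound on the squared global gradient has a floor above $4\sigma_{QP}^2$. We keep the consensus constraint, give the server one vector of memory, and remove the assumption. With $M$ of $N$ clients per round and heterogeneity $\sigma_G$, the floor becomes $\frac{M-1}{N-M+1}\sigma_G^2$. No method that respects consensus can guarantee less. For identical clients with noisy gradients, the minimax rate is $T^{-1/(M+1)}$ up to a polylogarithmic factor. If the noise has an isotropic Gaussian component and the dimension is at least $2M+4$, there is no floor even on heterogeneous data, and full participation gives the rate $O(1/\sqrt{NKT}+1/T)$.

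## 1 Introduction

Federated learning (FL) trains one model on data that remain with many clients [1]. When their distributions differ, the averaged update can point uphill for some of them. Zheng, Ye, Li and Gao [2] proposed FedCOME to prevent this. Its server solves a quadratic program (QP) that projects each client update onto the cone of directions conflicting with no participant, and then averages the projections.

Their main theorem treats full participation with $K$ local steps. It assumes that each projection moves a normalized update by at most $\sigma_{QP}$ in root mean square. The resulting bound on
$$\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta^t)\|^2$$
contains a term above $4\sigma_{QP}^2$ for every learning rate. The rate $O(1/\sqrt{NKT}+1/T)$ is obtained by further assuming $\sigma_{QP}=O(1/\sqrt T)$. But this drift is determined by the data and need not decay. Indeed, FedCOME can fail to converge even on identical clients (Proposition 2).

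We ask how small $\mathcal E_T$ can be made under consensus when nothing is assumed about the drift. Our method, FedCOME-M, stores the part of the update that consensus rejects and proposes it again in later rounds. Our contributions are as follows.

- We prove that FedCOME-M competes with every rule for choosing a consensus direction, including rules that know the true gradients. Only the bias of the rule enters the floor (Theorem 1). Under the assumption of [2], this lowers the floor to $\sigma_{QP}^2$ (Corollary 1).
- Without that assumption, we obtain the floor $\frac{M-1}{N-M+1}\sigma_G^2$ for every cohort size $M$ (Theorem 2). It is optimal, including its constant (Theorem 4).
- For noise with a Gaussian component, we obtain linear speedup with no floor (Theorem 3).
- We prove that, for identical clients and $K=1$, the rate in Theorem 2 is optimal up to logarithms among all randomized consensus methods (Theorem 5).

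## 2 Related Work

### 2.1 Data Heterogeneity

Without a consensus constraint, FedAvg with separate client and server learning rates has linear speedup on heterogeneous data [3]. Our treatment of local steps follows the standard argument of [3, 4].

### 2.2 Non-Conflicting Aggregation

Projection onto the non-conflicting cone was used in continual learning by GEM [5]. The FedCOME aggregator also appears as UPGrad [6]. Multi-objective analyses [6, 7, 8, 9] establish Pareto stationarity or Pareto optimality, neither of which makes $\nabla F$ small.

The closest results on $\nabla F$ after [2] are those for CRAFT [10] and FedPCD [11]. CRAFT corrects the previous direction subject to positive alignment constraints, which must be feasible, and obtains $O(1/\sqrt T)$. FedPCD obtains $O(1/T)$ assuming a uniform positive alignment margin. Both state these rates for exact gradients and full participation. We allow noise and sampling, and our cone may be $\{0\}$ in almost all rounds.

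### 2.3 Error Feedback and Lower Bounds

Our memory is error feedback [12] with a decaying residual [13], and we use the virtual iterates of [14, 15]. The analyses in [14, 15] require a contractive compressor. Projection onto the consensus cone need not be one. We instead compare a greedy choice with an arbitrary randomized policy through a quadratic potential, an idea from stochastic network optimization [16]. The use of a Moreau-type envelope as a potential follows [17], and the ball constraints in our strict variant come from [18].

Our rate lower bound uses zero-chains, random rotations and Bernoulli oracles [19, 20]. The chain in those papers can have gradients polynomially larger than the target accuracy, which would defeat our argument. We construct a chain for which this ratio is polylogarithmic. Hard functions with small Lipschitz constants also arise in nonsmooth lower bounds [21].

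## 3 Preliminaries

There are $N\ge2$ clients, and the objective is $F=\frac1N\sum_iF_i$ on $\mathbb R^d$. In round $t$, a cohort $\mathcal P_t$ of $M$ distinct clients receives $\theta^t$. Each runs $K$ steps of SGD with learning rate $\eta$ and sends the average $g_i^t$ of its $K$ stochastic gradients. We call $g_i^t$ its *report*, and write $\bar g^t$ for the mean report.

**Definition 1 (Consensus method).** A consensus method is any algorithm, possibly randomized, that selects cohorts and models from the past reports so that
$$\langle g_i^t,\theta^t-\theta^{t+1}\rangle\ge0\qquad\text{for all }t\text{ and all }i\in\mathcal P_t.$$

Let $\mathcal C^t=\{v:\langle g_i^t,v\rangle\ge0\ \forall i\in\mathcal P_t\}$, and let $\Pi$ denote Euclidean projection. FedCOME is the consensus method
$$\theta^{t+1}=\theta^t-\frac\gamma M\sum_{i\in\mathcal P_t}\Pi_{\mathcal C^t}(g_i^t),$$
where $\gamma=\eta_g\eta K$ in the notation of [2].

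We write $\mathbb E_t$ for expectation given the history before round $t$, and $\operatorname{Var}_tX=\mathbb E_t\|X-\mathbb E_tX\|^2$.

## 4 Methodology

### 4.1 Consensus Mechanism with Memory

FedCOME-M draws $\mathcal P_t$ uniformly at random. Starting from $e^0=0$, it computes
$$
\begin{aligned}
q^t&=\bar g^t+(1-\beta)e^t, &\qquad \tilde g^t&=\Pi_{\mathcal D^t}(q^t),\\
e^{t+1}&=q^t-\tilde g^t, &\theta^{t+1}&=\theta^t-\gamma\tilde g^t .
\end{aligned}\tag{1}
$$
Throughout, $\beta=9L\gamma$, where $L$ is the smoothness constant. The *standard variant* uses $\mathcal D^t=\mathcal C^t$. The *strict variant* uses the smaller convex set
$$\mathcal D^t=\{v:\langle g_i^t,v\rangle\ge\tfrac{L\gamma}2\|v\|^2\ \ \forall i\in\mathcal P_t\}.$$
Both sets contain $0$, and both variants are consensus methods. Clients and communication are unchanged. The standard variant solves a single QP per round, namely $\min_{\lambda\ge0}\|q^t+\sum_{i\in\mathcal P_t}\lambda_ig_i^t\|^2$.

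### 4.2 Theoretical Analysis

We retain three assumptions of [2], taking the lower bound on $F$ to be global, as it is for nonnegative losses.

**Assumption 1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2 (Initial gap).** $F(\theta^0)-\inf F\le\Delta$.

**Assumption 3 (Noise and heterogeneity).** Stochastic gradients use fresh independent samples, are unbiased, and have variance at most $\sigma_L^2$. Also, $\frac1N\sum_i\|\nabla F_i-\nabla F\|^2\le\sigma_G^2$ everywhere.

We use the abbreviations
$$s=\frac{\sigma_L}{\sqrt K},\qquad \sigma=\sigma_G+s,\qquad \alpha=2\eta KL,\qquad \nu^2=\frac{\sigma_L^2}{MK}+\frac{N-M}{M(N-1)}\sigma_G^2 .$$
With full participation, $\nu^2=\sigma_L^2/(NK)$.

**Proposition 1.** *With exact gradients and $K=1$, the strict variant satisfies $F_i(\theta^{t+1})\le F_i(\theta^t)$ for every $t$ and every $i\in\mathcal P_t$.*

*Proof.* By smoothness, $F_i(\theta^{t+1})-F_i(\theta^t)\le-\gamma\langle g_i^t,\tilde g^t\rangle+\frac{L\gamma^2}2\|\tilde g^t\|^2\le0$. ∎

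A *rule* is a sequence of random vectors $a^t$ with finite conditional second moments and $a^t\in\mathcal D^t$ almost surely. Rules appear only in the analysis, so they may use the true gradients and the distribution of the reports.

**Theorem 1.** *Let Assumptions 1–3 hold, with $\alpha\le1/8$ and $\beta\le1/2$. For either variant and every rule,*
$$(1-10\alpha^2)\,\mathcal E_T\le\frac{3\Delta}{\gamma T}+\beta\nu^2+10\alpha^2\sigma^2+\frac1T\sum_{t<T}\mathbb E\Big[\|\nabla F(\theta^t)-\mathbb E_ta^t\|^2+\beta\operatorname{Var}_t(a^t-\bar g^t)\Big].$$

The variance of the rule is multiplied by $\beta$, which we can make small. Thus a rule that moves rarely but far is enough. Taking FedCOME itself as the rule sharpens the theorem of [2] and extends it to sampled cohorts.

**Corollary 1.** *Consider the standard variant, and suppose also that in every round*
$$\mathbb E\,\frac1M\sum_{i\in\mathcal P_t}\|\Pi_{\mathcal C^t}(g_i^t)-g_i^t\|^2\le\sigma_{QP}^2.\tag{QP}$$
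*Then*
$$(1-14\alpha^2)\mathcal E_T\le\frac{3\Delta}{\gamma T}+\beta\nu^2+14\alpha^2\sigma^2+2\sigma_{QP}^2.$$
*If $\alpha\le1/(8T)$ and $\gamma=\min\{1/(18L),\sqrt{\Delta/(L\nu^2T)}\}$, then*
$$\mathcal E_T\le\sigma_{QP}^2+O\bigg(\sqrt{\frac{L\Delta\nu^2}T}+\frac{L\Delta+\sigma^2+\sigma_{QP}^2}T\bigg).$$

None of the remaining theorems assumes (QP). Define
$$\phi^2=\frac{M-1}{N-M+1}\,\sigma_G^2,\qquad \varsigma^2=\sigma_G^2+\phi^2+s^2 .$$

**Theorem 2 (No drift assumption).** *Let Assumptions 1–3 hold and let $\epsilon>0$. Put $\rho=(1+8\varsigma^2/\epsilon^2)^{-M}$, and take $\gamma=\rho/(72L)$ and $\alpha\le\epsilon/(16M(\epsilon+2\varsigma))$. Either variant satisfies*
$$\mathcal E_T\le(\phi+2\epsilon)^2\qquad\text{for all }\ T\ge\frac{432L\Delta}{\epsilon^2}\Big(1+\frac{8\varsigma^2}{\epsilon^2}\Big)^M .$$

The floor $\phi^2$ does not depend on the gradient noise. For $M=1$ it is zero, and the round count is that of SGD. The exponent $M$ is unavoidable in the worst case, but it disappears for nondegenerate noise.

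**Assumption 4 (Gaussian component).** Each report has the form $g_i^t=z_i^t+\omega_i^t$. The $\omega_i^t\sim\mathcal N(0,\tau^2I/d)$, with $\tau>0$, are independent of each other and of the $z_j^t$, the cohort and the past.

For example, suppose the noise in every stochastic gradient includes an independent $\mathcal N(0,\sigma_0^2I/d)$ term. The last local step then supplies $\tau=\sigma_0/K$.

**Theorem 3 (Linear speedup without a floor).** *Let Assumptions 1–4 hold and let $d\ge2M+4$. Put $\Lambda=2+24M^2\sigma^2/\tau^2$. With $\alpha\le1/(8\sqrt{MT})$ and $\gamma=\min\{1/(36L\Lambda),\sqrt{\Delta/(L\nu^2T)}\}$, the standard variant satisfies*
$$\mathcal E_T\le192\sqrt{\frac{L\Delta\nu^2}T}+\frac{432\Lambda L\Delta+\sigma^2}T .$$

For $M=N$ this is $O(1/\sqrt{NKT}+1/T)$, however large the QP drift is. The factor $\Lambda$ affects only the $1/T$ term. The proofs are in Appendix B.

### 4.3 Client Sampling

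For $M\le N/2$, Theorem 2 gives a floor of at most $2(M/N)\sigma_G^2$. Suppose instead that the cohort is drawn with replacement, with an independent report for each draw. Then Theorem 2 holds with $\phi=0$ (Appendix B.2).

With exact gradients and $K=1$, the strict variant therefore approaches stationarity of $F$ on heterogeneous data under sampling with replacement, without ever increasing a participant's risk.

### 4.4 Lower Bounds

The next two theorems allow any cohort selection, any memory and any step length. Cohorts consist of distinct clients, as in Definition 1.

**Theorem 4 (The floor is exact).** *Let $2\le M\le N$ and $0<\delta<\phi$. There is a one-dimensional convex instance with exact gradients, satisfying Assumptions 1–3 with finite $\Delta$, on which every consensus method has $|F'(\theta^t)|=\phi-\delta$ for all $t$. This holds for every $K$ and $\eta$.*

**Theorem 5 (The rate is nearly exact).** *There is an absolute constant $c>0$ with the following property. Let $K=1$, $\epsilon^2\le cL\Delta$ and $\ell=\log_2(L\Delta/\epsilon^2)$, and let*
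$$T\le\frac{cL\Delta}{\ell^3\epsilon^2}\Big(1+\frac{c\,\sigma_L^2}{\ell^4\epsilon^2}\Big)^M .$$
*In sufficiently large dimension, every consensus method has an instance with identical clients, satisfying Assumptions 1–3, on which $\min_{t\le T}\|\nabla F(\theta^t)\|\ge\epsilon$ with probability at least $1/2$.*

By Theorems 2 and 5, for $\sigma_G=0$, $\sigma_L>0$, $K=1$ and large $T$, the minimax value of $\mathcal E_T$ is
$$\big(L\Delta\,\sigma_L^{2M}/T\big)^{1/(M+1)}$$
up to a factor $O(\log^4T)$. Some change to FedCOME is necessary to attain it.

**Proposition 2.** *For $K=1$ and $M\ge2$, there is an instance with identical clients on which FedCOME has $\mathcal E_T\ge c\sigma_L^2$ for every $T$ and every constant learning rate. Here $c>0$ is absolute.*

These results are proved in Appendix C.

### 4.5 Discussion

As in the main theorem of [2], consensus is imposed on reports. With noise or several local steps, this need not decrease each true risk, a distinction documented in [22]. Proposition 1 gives true descent for exact gradients, and only for participants.

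Our upper bounds use uniform sampling and do not cover the similarity-based sampler of [2]. The floor is optimal for all $M$, $N$ and $K$. Optimality of the rate is proved only for $\sigma_G=0$ and $K=1$. We report no experiments.

## 5 Conclusion

One vector of server memory removes the need for a QP drift assumption while preserving consensus in every round. The resulting method attains the smallest possible worst-case floor, a nearly minimax rate on identical clients, and linear speedup without a floor under Gaussian-perturbed reports. The optimal speed of approach to a positive floor remains open.

## Appendix A: Pseudocode

**Algorithm 1 (FedCOME-M).** Given $\theta^0,\eta,\gamma$, set $e^0=0$ and $\beta=9L\gamma$. For $t=0,\dots,T-1$:

1. Draw $M$ clients uniformly and send them $\theta^t$.
2. Each client runs $K$ SGD steps, reaches $\theta_{i,K}^t$, and returns $g_i^t=(\theta^t-\theta_{i,K}^t)/(\eta K)$.
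3. Form $\mathcal D^t$ and apply (1).

## Appendix B: Convergence Analysis

Within a round we omit $t$ and write $G=\nabla F(\theta^t)$. We may imagine that all $N$ clients compute reports, independently of the cohort. Since $0\in\mathcal D^t$, both $\|\tilde g^t\|$ and $\|e^{t+1}\|$ are at most $\|q^t\|$. All iterates therefore have finite second moments.

### B.1 Lemmas

**Lemma 1 (Local steps).** *Let $\alpha\le1$ and $Z=\alpha(\|G\|+\sigma)$. Then $g_i=\nabla F_i(\theta)+\xi_i+\zeta_i$, where*
$$\mathbb E_t\xi_i=0,\qquad \mathbb E_t\|\xi_i\|^2\le s^2,\qquad \frac1N\sum_i\mathbb E_t\|\zeta_i\|^2\le Z^2.$$
*Moreover, $\|\mathbb E_t\bar g-G\|\le Z$ and $\operatorname{Var}_t\bar g\le2\nu^2+2Z^2$.*

*Proof.* Let $\xi_i$ be the average of the $K$ noise terms, which are martingale differences. Let $\zeta_i=\frac1K\sum_{k<K}(\nabla F_i(\theta_{i,k})-\nabla F_i(\theta))$. For $r_i=\max_{k<K}(\mathbb E_t\|\theta_{i,k}-\theta\|^2)^{1/2}$, Minkowski's inequality gives
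$$r_i\le\eta K(\|\nabla F_i(\theta)\|+Lr_i+s).$$
As $\eta KL\le1/2$, we get $(\mathbb E_t\|\zeta_i\|^2)^{1/2}\le Lr_i\le\alpha(\|\nabla F_i(\theta)\|+s)$. The root mean square of this bound over $i$ is at most $Z$.

The cohort mean of $\nabla F_i(\theta)+\xi_i$ has expectation $G$ and variance at most $\nu^2$. The cohort mean of $\zeta_i$ has second moment at most $Z^2$. These give the last two claims. ∎

**Lemma 2 (Upper envelope).** *Let $\mu=1/(9L)$ and $\Phi(y)=\max_x\{F(x)-\|x-y\|^2/(2\mu)\}$. Then $\Phi\ge F$, $\Phi(\theta^0)\le F(\theta^0)+\Delta/8$, and $\nabla\Phi$ is $\frac98L$-Lipschitz. For all $\theta$ and $m$,*
$$\|\nabla\Phi(\theta-\mu m)-\nabla F(\theta)\|\le\tfrac18\|\nabla F(\theta)-m\|.$$

*Proof.* Taking $x=y$ gives $\Phi\ge F$. The maximand is strongly concave. Its maximizer satisfies $x=y+\mu\nabla F(x)$, and $\nabla\Phi(y)=\nabla F(x)$. The first identity makes $x$ a $\frac98$-Lipschitz function of $y$, which proves smoothness.

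For $y=\theta-\mu m$, we have $x-\theta=\mu(\nabla F(x)-m)$. So $\delta=\nabla F(x)-\nabla F(\theta)$ obeys $\|\delta\|\le\frac19(\|\delta\|+\|\nabla F(\theta)-m\|)$, which is the displayed bound.

Finally, $\|\nabla F(\theta^0)\|^2\le2L\Delta$ gives
$$\Phi(\theta^0)-F(\theta^0)\le\max_{r\ge0}\{\|\nabla F(\theta^0)\|r-4Lr^2\}\le\Delta/8.\qquad∎$$

**Lemma 3 (Probability of agreement).** *In the setting of Theorem 2, suppose $\lambda:=\|G\|-\phi\ge\epsilon$, and let $v=G/\|G\|$. With conditional probability at least $\rho/2$, every $i\in\mathcal P_t$ has $\langle g_i,v\rangle\ge\lambda/4$.*

*Proof.* Draw the cohort sequentially. Condition on the set $S$ drawn so far and on its reports, and put $r=|S|/N\le(M-1)/N$.

The numbers $b_i=\langle\nabla F_i(\theta),v\rangle$ have mean $\|G\|$ and variance at most $\sigma_G^2$. If $r>0$ and their mean outside $S$ is $\|G\|-x$, their mean on $S$ is $\|G\|+x(1-r)/r$. Their variance is then at least $x^2(1-r)/r$, so $|x|\le\phi$.

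Hence, also when $r=0$, their mean outside $S$ is at least $\lambda$. Their variance outside $S$ is at most $\sigma_G^2/(1-r)\le\sigma_G^2+\phi^2$.

Let $i$ be the next client and $Y=\langle g_i,v\rangle$. We have $Z\le\alpha(\lambda+2\varsigma)\le\lambda/(16M)$ and $1-r\ge1/M$. Thus $\zeta_i$ has conditional root mean square at most $\lambda/(16\sqrt M)$. It follows that, conditionally,
$$\mathbb EY-\frac\lambda4\ge\frac\lambda2,\qquad \operatorname{Var}Y\le2\varsigma^2+\frac{\lambda^2}{128M}.$$
Cantelli's inequality gives
$$\Pr(Y\ge\lambda/4)\ge\Big(1+\frac{8\varsigma^2}{\epsilon^2}+\frac1{32M}\Big)^{-1}.$$
The product over the $M$ draws is at least $\rho e^{-1/32}\ge\rho/2$. ∎

**Lemma 4 (An unbiased rule).** *In the setting of Theorem 3, there is $a\in\mathcal C^t$ with $\mathbb E_ta=G$ and $\mathbb E_t\|a\|^2\le\Lambda\|G\|^2$.*

*Proof.* First suppose $\|G\|>2\sqrt M\sigma$. By Lemma 1,
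$$\mathbb E_t\sum_{i\in\mathcal P_t}\|g_i-G\|^2\le M(\sigma+Z)^2\le\big(\tfrac{11}{16}\big)^2\|G\|^2\le\tfrac12\|G\|^2.$$
So the event $A$ that $\|g_i-G\|\le\|G\|$ for all $i\in\mathcal P_t$ has probability $\pi\ge1/2$. On $A$ we have $G\in\mathcal C^t$. Take $a=G\mathbf 1_A/\pi$.

Now suppose $\|G\|\le2\sqrt M\sigma$. Then
$$\mathbb E_t\sum_{i\in\mathcal P_t}\|g_i\|^2\le M(\|G\|+\sigma+Z)^2\le12M^2\sigma^2.$$
Let $\Pi_\perp$ project onto the orthogonal complement of the cohort's reports. Fix a unit vector $v$. Put $b=(\langle g_i,v\rangle)_{i\in\mathcal P_t}$, and let $W$ be the Gram matrix of the components of the reports orthogonal to $v$. Almost surely $W$ is invertible, and
$$\|\Pi_\perp v\|^2=\min_y\{(1-b^\top y)^2+y^\top Wy\}=\frac1{1+b^\top W^{-1}b}.$$

Condition on the cohort, the $z_i$ and $b\neq0$. The orthogonal components form a fixed $(d-1)\times M$ matrix plus independent $\mathcal N(0,\tau^2/d)$ entries. Right multiplication by an orthogonal matrix with first column $b/\|b\|$ preserves this form. After this rotation, $b^\top W^{-1}b=\|b\|^2/X$, where $X$ is the squared distance of the first column from the span of the others.

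Given the other columns, $dX/\tau^2$ is noncentral chi-square with $d-M$ degrees of freedom. It stochastically dominates the central one, so
$$\mathbb E[1/X]\le\frac d{\tau^2(d-M-2)}\le\frac2{\tau^2}.$$
Jensen's inequality now gives $\mathbb E_t\|\Pi_\perp v\|^2\ge1/\Lambda$. Hence $J=\mathbb E_t\Pi_\perp\succeq I/\Lambda$.

The vector $a=\Pi_\perp J^{-1}G$ lies in $\mathcal C^t$. It has mean $G$ and second moment $G^\top J^{-1}G\le\Lambda\|G\|^2$. ∎

### B.2 Proofs of the Upper Bounds

**Proof of Theorem 1.** Put $m^t=\beta e^t$ and $y^t=\theta^t-\mu m^t$, noting that $\mu\beta=\gamma$. By (1), and because $\tilde g^t$ is at least as close to $q^t$ as $a^t$ is,
$$y^{t+1}=y^t-\gamma(\bar g^t-m^t),\qquad \|m^{t+1}\|\le\|m^t+\beta(\bar g^t-m^t-a^t)\|.\tag{2}$$
Define the potential $V_t=\Phi(y^t)+\frac\mu2\|m^t\|^2$, and write
$$u=G-m,\qquad z=\mathbb E_t\bar g-G,\qquad \bar a=\mathbb E_ta,\qquad \delta=\nabla\Phi(y)-G.$$
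Lemma 2 gives $\|\delta\|\le\|u\|/8$. Smoothness of $\Phi$ and (2) give
$$
\begin{aligned}
\frac{\mathbb E_tV_{t+1}-V_t}\gamma\le{}&-\langle G+\delta,u+z\rangle+\langle m,u+z-\bar a\rangle\\
&+\frac\beta{16}\big(\|u+z\|^2+\operatorname{Var}_t\bar g\big)+\frac\beta2\big(\|u+z-\bar a\|^2+\operatorname{Var}_t(a-\bar g)\big).
\end{aligned}
$$
Since $m=G-u$, the two inner products sum to
$$\tfrac12\|G-\bar a\|^2-\tfrac12\|G\|^2-\tfrac12\|u\|^2-\tfrac12\|u-\bar a\|^2-\langle\delta,u\rangle-\langle u+\delta,z\rangle.$$
Young's inequality and $\beta\le1/2$ give
$$
\begin{aligned}
|\langle\delta,u\rangle|&\le\tfrac18\|u\|^2, &\qquad |\langle u+\delta,z\rangle|&\le\tfrac5{16}\|u\|^2+\tfrac{81}{80}\|z\|^2,\\
\tfrac\beta{16}\|u+z\|^2&\le\tfrac1{16}(\|u\|^2+\|z\|^2), &\tfrac\beta2\|u+z-\bar a\|^2&\le\tfrac12(\|u-\bar a\|^2+\|z\|^2).
\end{aligned}
$$
All terms containing $u$ cancel, leaving
$$\|G\|^2\le\frac2\gamma(V_t-\mathbb E_tV_{t+1})+\|G-\bar a\|^2+\beta\operatorname{Var}_t(a-\bar g)+\frac\beta8\operatorname{Var}_t\bar g+4\|z\|^2 .$$
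By Lemma 1, the last two terms total at most $\beta\nu^2+5Z^2$, and $Z^2\le2\alpha^2(\|G\|^2+\sigma^2)$. Take expectations, average over $t$, and use $V_0-\mathbb EV_T\le\frac98\Delta$. ∎

Lemma 1 also gives $\beta\operatorname{Var}_t(a-\bar g)\le2\beta\,\mathbb E_t\|a\|^2+4\beta\nu^2+2Z^2$. Theorem 1 therefore implies
$$(1-14\alpha^2)\mathcal E_T\le\frac{3\Delta}{\gamma T}+5\beta\nu^2+14\alpha^2\sigma^2+\frac1T\sum_{t<T}\mathbb E\Big[\|\nabla F(\theta^t)-\mathbb E_ta^t\|^2+2\beta\,\mathbb E_t\|a^t\|^2\Big].\tag{3}$$

**Proof of Corollary 1.** Take $a=\frac1M\sum_{i\in\mathcal P_t}\Pi_{\mathcal C^t}(g_i)$ and let $\kappa^2=\mathbb E_t\|a-\bar g\|^2$. By (QP), $\mathbb E\kappa^2\le\sigma_{QP}^2$. By Lemma 1, the bracket in Theorem 1 is at most
$$(\kappa+Z)^2\le(1+x)\kappa^2+(1+1/x)Z^2\qquad(x>0).$$
The choice $x=1$ gives the first claim. The choice $x=\alpha$ gives
$$(1-4\alpha)\mathcal E_T\le\frac{3\Delta}{\gamma T}+9L\gamma\nu^2+4\alpha\sigma^2+(1+\alpha)\sigma_{QP}^2.$$
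Substituting $\alpha\le1/(8T)$ and $\gamma$ gives the second. ∎

**Proof of Theorem 2.** If $\|G\|<\phi+\epsilon$, take $a=0$. Otherwise let $A$ be the event in Lemma 3, let $\pi\ge\rho/2$ be its conditional probability, and take $a=(\lambda/\pi)\mathbf 1_Av$.

This is a rule for both variants. Indeed, since $L\gamma\le\pi/2$, on $A$ we have
$$\langle g_i,a\rangle\ge\frac{\lambda^2}{4\pi}\ge\frac{L\gamma}2\|a\|^2 .$$
It satisfies $\|G-\mathbb E_ta\|^2=\phi^2$ and
$$2\beta\,\mathbb E_t\|a\|^2=\frac{\rho\lambda^2}{4\pi}\le\frac{\lambda^2}2\le\frac{\|G\|^2-\phi^2}2.$$
In both cases the bracket in (3) is at most $\frac12\|G\|^2+\frac12(\phi+\epsilon)^2$. Hence
$$(1-28\alpha^2)\mathcal E_T\le(\phi+\epsilon)^2+\frac{6\Delta}{\gamma T}+10\beta\nu^2+28\alpha^2\sigma^2 .$$
We have $\nu^2\le\varsigma^2$, $\rho\varsigma^2\le\epsilon^2/8$, $\sigma^2\le2\varsigma^2$, and $28\alpha^2\le\epsilon^2/(9(\epsilon+2\varsigma)^2)$. So the last three terms are at most $\epsilon^2$, $\epsilon^2/6$ and $\epsilon^2/18$.

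On the other hand, $\phi+2\epsilon\le2(\epsilon+2\varsigma)$ gives
$$(1-28\alpha^2)(\phi+2\epsilon)^2\ge(\phi+2\epsilon)^2-\tfrac49\epsilon^2\ge(\phi+\epsilon)^2+2\epsilon^2 .$$
Comparing the two displays proves the theorem. ∎

For sampling with replacement, Lemma 1 holds with $\nu^2=(s^2+\sigma_G^2)/M$. In Lemma 3, each draw is uniform over all clients, as in the case $r=0$. The same proof then applies with $\phi=0$.

**Proof of Theorem 3.** Insert the rule of Lemma 4 into (3). The bracket is at most $2\beta\Lambda\|G\|^2\le\frac12\|G\|^2$, and $14\alpha^2\le1/4$. Therefore
$$\mathcal E_T\le\frac{12\Delta}{\gamma T}+180L\gamma\nu^2+56\alpha^2\sigma^2.$$
Substitute $\gamma$ and $\alpha$. ∎

## Appendix C: Lower Bounds

All instances start at $\theta^0=0$.

### C.1 The Floor

Let $H$ be a function with $H'(\theta)=\min\{1,(1+\theta/w)_+\}$. It is convex and bounded below. We choose $w$ large enough that the multiples of $H$ used below are $L$-smooth.

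**Proof of Theorem 4.** Put $r=(M-1)/N$ and $A=\sigma_G/\sqrt{r(1-r)}-\delta$. Give $M-1$ clients the risk $AH$ and the others the risk $-\delta H$. The heterogeneity is at most $r(1-r)(A+\delta)^2=\sigma_G^2$, and $F=(\phi-\delta)H$.

Every cohort contains a client of the second kind. If $\theta^t\ge0$, that client's local iterates move right and its report is $-\delta$. Consensus forces $\theta^{t+1}\ge\theta^t$. All iterates thus lie in $[0,\infty)$, where $F'=\phi-\delta$. ∎

For $M=N$ and $K=1$, this instance satisfies (QP) with $\sigma_{QP}^2=N\sigma_G^2$. The coefficient $1$ of $\sigma_{QP}^2$ in Corollary 1 therefore cannot be lowered below $1-1/N$.

**Proof of Proposition 2.** Let every risk be $\frac{\sigma_L}4H$. A report is $F'(\theta)X$, where $X=-1$ with probability $4/5$ and $X=9$ otherwise. Since $X$ has mean $1$ and variance $16$, Assumption 3 holds.

On $[0,\infty)$, FedCOME moves only when all reports have the same sign. In units of $\gamma\sigma_L/4$, a move is $+1$ with probability $4^M/(4^M+1)\ge16/17$, and $-9$ otherwise. The walk with probabilities $16/17$ and $1/17$ has positive drift, so it stays nonnegative forever with positive probability. By coupling, so do the iterates, with at least that probability. On this event $|F'(\theta^t)|=\sigma_L/4$ for all $t$. ∎

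### C.2 A Chain with Uniformly Small Gradients

**Lemma 5.** *Let $n=2^h$ with $h\ge2$. There is a $C^1$ function $P:\mathbb R^n\to\mathbb R$ with the following properties, where all implied constants are absolute.*

1. *$P(0)=19$ and $\sup P=O(hn)$. Both $\sup\|\nabla P\|$ and the Lipschitz constant of $\nabla P$ are $O(h^2)$.*
2. *$\partial_jP\ge0$ everywhere, and $\partial_jP(x)=0$ if $x_j\ge n+2$.*
3. *If $x_n\le1$, then $\|\nabla P(x)\|\ge1/3$.*
4. *On $X_k=\{x:\min_{i\le k}x_i\le1,\ \max_{j>k}|x_j|\le1\}$, both $P$ and $\nabla P$ depend only on $x_1,\dots,x_k$, and $\partial_jP=0$ for $j>k$.*

*Proof.* **Construction.** Let $b(y)=(3-y)_+^2$ for $y\ge-2$, and $b(y)=30-5(y+3)_+^2$ for $y\le-2$. This function is nonincreasing, takes values in $[0,30]$, and has a Lipschitz derivative. It satisfies $b'^2\le4b$, with equality on $[-2,\infty)$. Put
$$D_j(x)=\Big(1+\sum_{i<j}b(x_i)\Big)^{1/2}.$$
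Then $0\le D_{j+1}-D_j\le6$, and $\nabla D_j$ is $6$-Lipschitz. Also $\|\nabla D_j\|^2\le1-D_j^{-2}$, with equality if all $x_i\ge-2$.

Fix a smooth nonincreasing $\psi$ that equals $1$ on $(-\infty,\sqrt2]$ and $0$ on $[2,\infty)$. For $k\ge1$, let
$$w_k(y)=2^{-k}\int_{-\infty}^y\min\{1,(t-1)_+,(2^k+2-t)_+\}\,dt .$$
This function rises from $0$ at $y=1$ to $1$ at $y=2^k+2$.

We define $Q_I$ for the dyadic intervals $I\subseteq\{1,\dots,n\}$. At a leaf,
$$Q_{\{j\}}=\psi(D_j)\,(30-b(x_j))-D_j.$$
If $|I|=2^k$ has left and right halves $I_-,I_+$, call $j=\max I_-$ its splitting index, and set
$$Q_I=Q_{I_-}+w_k(x_j)E_I,\qquad E_I=Q_{I_+}-Q_{I_-}+(17+2k)2^k .$$
Finally,
$$P=Q_{\{1,\dots,n\}}-\Big(1+\sum_j(-1-x_j)_+^2\Big)^{1/2}.$$

**Properties 1 and 2.** Put $B_k=(30+4k)2^k$. We claim that
$$0\le Q_I+D_{\min I}\le B_k,\qquad 2^k\le E_I\le B_k .$$
The first bound holds at leaves. Assume it for $I_\pm$. Since $0\le D_{\min I_+}-D_{\min I}\le3\cdot2^k$,
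$$B_{k-1}+2^k\le Q_{I_+}+(17+2k)2^k+D_{\min I}\le B_k .$$
Together with $0\le Q_{I_-}+D_{\min I}\le B_{k-1}$, this gives both bounds for $I$.

With $\mathbf e_j$ the $j$th coordinate vector, we have
$$\nabla Q_I=(1-w_k)\nabla Q_{I_-}+w_k\nabla Q_{I_+}+w_k'E_I\,\mathbf e_j.\tag{4}$$
Leaf gradients have nonnegative entries, so every term in (4) does too.

Let $\Gamma_k$ and $L_k$ be the largest gradient norm and gradient Lipschitz constant at height $k$. Both are $O(1)$ at $k=0$. Since $|w_k'|,|w_k''|\le2^{-k}$ almost everywhere, (4) gives
$$\Gamma_k\le\Gamma_{k-1}+30+4k,\qquad L_k\le L_{k-1}+4\cdot2^{-k}\Gamma_{k-1}+30+4k .$$
Thus $\Gamma_h,L_h=O(h^2)$.

The last term of $P$, with its minus sign, has a nonnegative, $1$-Lipschitz gradient of norm at most $1$. At $x=0$ all $w_k$ vanish, so $P(0)=Q_{\{1\}}(0)-1=19$. Every scalar function applied to $x_j$ in the construction is constant on $[n+2,\infty)$. This proves both properties.

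**Property 3.** All contributions to $\nabla P$ have nonnegative entries, so it suffices to find one large contribution. If some $x_j<-2$, the last term of $P$ contributes norm at least $1/\sqrt2$.

Otherwise, descend from the root. At an interval of height $k$ with splitting index $j$, go left if $x_j<2$, go right if $x_j>2^k+1$, and stop otherwise. The chosen child has weight at least $1-2^{-k-1}$ in (4). The product of the weights along the path is therefore at least $1/2$.

If we stop at $I$, then $w_k'E_I\ge1$. If we reach a leaf $j$, then $x_j<2$, because $j$ is either $n$ or the splitting index of the last left turn. There are two cases at the leaf:

- If $D_j\ge\sqrt2$, then $\|\nabla Q_{\{j\}}\|\ge\|\nabla D_j\|\ge1/\sqrt2$.
- If $D_j<\sqrt2$, then $\partial_jQ_{\{j\}}=-b'(x_j)\ge2$.

In all cases $\|\nabla P\|\ge1/(2\sqrt2)>1/3$.

**Property 4.** On $X_k$, the weights $w(x_j)$ with $j>k$ vanish. The path to a leaf $j\ge2$ turns right at splitting index $j-1$, so leaves beyond $k+1$ have weight zero. The remaining leaves have weights depending only on $x_1,\dots,x_k$.

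At leaf $k+1$ we have $D_{k+1}\ge\sqrt5>2$, so $Q_{\{k+1\}}=-D_{k+1}$. This function, the earlier leaf functions and the last term of $P$ all depend only on $x_1,\dots,x_k$. Hence so does $P$. The statements about $\nabla P$ follow on the interior of $X_k$, and extend to its closure $X_k$ by continuity. ∎

### C.3 Proof of Theorem 5

**The function.** Let $U\in\mathbb R^{d\times n}$ have uniformly random orthonormal columns $u_1,\dots,u_n$. Define
$$f_U(\theta)=A\sqrt{R^2+\|\theta\|^2}-\psi(\|\theta\|/R)\,P(U^\top\theta).$$
For $R\ge1$, we have $|P(U^\top\theta)|=O(Rh^2)$ on $\|\theta\|\le2R$. The second term therefore has gradient norm and smoothness at most $C_1h^2$, with $C_1$ absolute. Choose $A=2C_1h^2+2$ and $R=12A(n+2)\sqrt n$. For an absolute $C_0$, the function $f_U$ is then $C_0h^2$-smooth, and
$$\|\nabla f_U\|+1\le C_0h^2,\qquad f_U(0)-\inf f_U\le C_0hn .$$

We claim that
$$\|\nabla f_U(\theta)\|\ge\tfrac14\qquad\text{if }\|\theta\|\ge R\ \text{ or }\ \langle u_n,\theta\rangle\le1.\tag{5}$$
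For $\|\theta\|\ge R$, the norm is at least $A/\sqrt2-C_1h^2\ge1$. For $\|\theta\|<R$, put $x=U^\top\theta$. Property 2 gives $\langle x,\nabla P\rangle\le(n+2)\sqrt n\,\|\nabla P\|$, so
$$\langle\nabla f_U,-U\nabla P\rangle\ge\|\nabla P\|\big(\|\nabla P\|-\tfrac1{12}\big).$$
Property 3 now proves (5).

**The oracle.** Define the *level* of $\theta$ to be $0$ if $\|\theta\|\ge2R$. Otherwise it is the first $j$ with $\langle u_j,\theta\rangle\le1$, or $n+1$ if there is none. Set $v(\theta)=-\theta/\|\theta\|$ at level $0$, $v(\theta)=u_j$ at level $j\in\{1,\dots,n\}$, and $v(\theta)=0$ at level $n+1$.

Every client reports
$$v(\theta)+\frac\chi p\big(\nabla f_U(\theta)-v(\theta)\big),\qquad \chi\sim\text{Bernoulli}(p),$$
with a fresh $\chi$. This report is unbiased and has variance at most $(1/p-1)C_0^2h^4$.

Call a round *open* if all $M$ Bernoulli variables equal $1$. In any other round, some report equals $v(\theta^t)$, and consensus prevents the level from increasing. Indeed, at level $j\in\{1,\dots,n\}$ it forces $\langle u_j,\theta^{t+1}\rangle\le\langle u_j,\theta^t\rangle\le1$. At level $0$ it forces $\|\theta^{t+1}\|\ge\|\theta^t\|$.

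**Each open round reveals at most one direction.** Let $T\le np^{-M}/8$. Index the Bernoulli variables by round and by position in the cohort. Let $k_t$ be one plus the number of open rounds before $t$, and put $k_{-1}=0$. By Markov's inequality, $k_T\le n/2$ with probability at least $3/4$. Fix Bernoulli outcomes with this property, and fix the method's random seed.

Define a shadow run $\hat\theta^t$ whose oracle in round $t$ uses $U$ with the columns after $k_t$ replaced by zero. Then $\hat\theta^t$ depends only on the first $k_{t-1}$ columns. Given those columns, each later $u_j$ is uniform on the unit sphere of a subspace of dimension at least $d-n$.

By Chebyshev's inequality and a union bound, with probability at least $1-4R^2n(T+1)/(d-n)$,
$$|\langle u_j,\hat\theta^t\rangle|\le\frac{\|\hat\theta^t\|}{2R}\qquad\text{for all }t\le T,\ j>k_{t-1}.\tag{6}$$
Choose $d$ so that this probability is at least $3/4$.

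On (6), we show by induction that the two runs coincide and that $\theta^t$ has level at most $k_t$. This holds at $t=0$. Assume it at time $t$.

If $\|\theta^t\|\ge2R$, the reports do not depend on $U$. Otherwise $U^\top\theta^t\in X_{k_t}$, by (6) and the bound on the level. Then $v(\theta^t)$ is the same in both runs, and by Property 4 so is the gradient. In either case $\theta^{t+1}=\hat\theta^{t+1}$.

If the round is not open, the level does not increase. If it is open, (6) with $j=k_t+1$ bounds the new level by $k_t+1=k_{t+1}$. This completes the induction.

Since $k_T<n$, (6) shows that each iterate satisfies one of the conditions in (5). Hence $\min_{t\le T}\|\nabla f_U(\theta^t)\|\ge1/4$ with probability at least $9/16$. By averaging, some fixed $U$ achieves this probability.

**Scaling.** Give every client the risk
$$F(\theta)=\frac{16C_0h^2\epsilon^2}L\,f_U\Big(\frac{L\theta}{4C_0h^2\epsilon}\Big),$$
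and multiply the reports by $4\epsilon$. This preserves the consensus condition. The function $F$ is $L$-smooth, the gradient bound $1/4$ becomes $\epsilon$, and the initial gap is at most $16C_0^2\epsilon^2h^32^h/L$.

Take the largest $h$ for which this bound is at most $\Delta$. For small enough $c$, we have $2\le h\le\ell$ and $n/8\ge cL\Delta/(\ell^3\epsilon^2)$. Finally, choose
$$\frac1p=1+\frac{\sigma_L^2}{16C_0^2h^4\epsilon^2}.$$
The variance is then at most $\sigma_L^2$. After decreasing $c$ if necessary, every $T$ in the theorem satisfies $T\le np^{-M}/8$. ∎
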